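# Decentralized Learning in Two-Player Zero-Sum Markov Games: An Impossibility Theorem for Smooth Learning Rules with Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*— A lagging anchor stabilizes the $L_{R-I}$ automaton in two-action zero-sum matrix games. We prove that this success does not extend, state by state, to Markov games, and that no other smooth rule with fading memory that solves matching pennies does better. For every such rule, every discount factor and every bound on the lag of the value estimates, there is an open set of twelve-state zero-sum games in which the players settle far from the unique Nash equilibrium. With more states, their strategies can be made to follow an arbitrary dynamical system for all time.**

## I. Introduction

A standard way to build a decentralized algorithm for a Markov game is to start from a rule that works in matrix games. Each player places a copy of the rule at every state and reinforces it with the reward plus the estimated value of the next state. The matrix-game part of this plan is well understood. The linear reward-inaction ($L_{R-I}$) automaton [2] cycles around a mixed equilibrium, but a little memory removes the cycle. Lu and Schwartz [1] added Dahl's lagging anchor [3] to $L_{R-I}$ and proved that the equilibria of two-action zero-sum games become asymptotically stable. They proposed Markov games as a next step.

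The convergence results since obtained for Markov games depart from this plan. Wei et al. [4] run optimistic gradient ascent at each state, but let the rate of the value update tend to zero. Cen et al. [5] keep that rate constant, but reach only a regularized equilibrium. The bandit algorithms of Cai et al. [6] and Zhang [7] change their regularization over time. Song et al. [8] prove local convergence with exact values, and obtain global convergence by alternating with a second algorithm. These results leave open whether a better matrix-game rule would make such devices unnecessary.

The known negative results do not settle this question. Van der Wal's example [9] concerns one form of policy iteration. Geng et al. [10] find oscillations and chaos in stochastic games for volume-preserving dynamics, which already fail in matching pennies. Hsieh et al. [11] find spurious attractors of many min-max algorithms, but for general nonconvex objectives. Hart and Mas-Colell [12] and Toonsi and Shamma [13] rule out whole classes of rules, using general-sum games whose equilibrium is locally unstable. In zero-sum Markov games the equilibrium can be locally stable in every game [8], so an obstruction must be global.

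In this paper, we find such an obstruction. Its source is the very property that a good matrix-game rule is designed to have: a state at which the players track a mixed equilibrium acts as a multiplier of values. Our contributions are:

- An impossibility theorem for all smooth rules with fading memory that solve matching pennies, whatever the dimension of their memory, under every value estimate with bounded lag (Theorem 1).
- A proof that a zero-sum Markov game can make any such rule follow any prescribed dynamics (Theorem 2).
- Consequences for the stochastic algorithm of [1] and for decreasing value-update rates (Corollaries 1 and 2).

Several ingredients have precedents. Perturbing a nearly conservative game to create an attracting cycle appears in [11]. Andrade et al. [14] use monomials as extra variables to show that replicator dynamics in general matrix games can approximate arbitrary flows. Small games serve as arithmetic gates in [15], and our averaging step is classical [16].

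## II. Decentralized Learning Algorithms for Two-Player Zero-Sum Markov Games

A two-player zero-sum Markov game has finitely many states and a discount factor $\gamma\in(0,1)$. The joint action at state $s$ determines a reward $r_s\in[0,1]$ and transition probabilities $T_{ss'}$. Player 1 receives $r_s$ and player 2 receives $1-r_s$. In our games each player has at most two actions per state. We write $x_s$ and $y_s$ for the probabilities of the players' first actions, and $\pi=(x_s,y_s)_s$ for the policy pair. Rewards and transitions are extended to mixed strategies by expectation. All norms are maximum norms.

For a vector $W$ of continuation values, the *local game* at $s$ is

$$Q_s[W](x,y)=(1-\gamma)r_s(x,y)+\gamma\sum_{s'}T_{ss'}(x,y)W_{s'}.\tag{1}$$

The value of $\pi$ is the solution of $V^\pi_s=Q_s[V^\pi](x_s,y_s)$. By a Nash equilibrium we mean a stationary policy pair that is a saddle point from every initial state. We use Shapley's theorem [17], [18]: the equations $V^*_s=\operatorname{val}Q_s[V^*]$ have a unique solution, and the Nash equilibria are exactly the pairs that play a saddle point of every $Q_s[V^*]$.

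Our test case among matrix games is matching pennies with stake $k>0$, in which player 1 receives

$$\tfrac12+k\left(x-\tfrac12\right)\left(y-\tfrac12\right).\tag{2}$$

### A. Learning Rules

We treat continuous and discrete time together. The symbol $Dz$ means $\dot z$ or $z(t+1)-z(t)$, respectively. An eigenvalue $\lambda$ is *stable* if $\operatorname{Re}\lambda<0$ or $|1+\lambda|<1$, respectively. A *learning rule* is a system

$$Dz=f(z,q),\qquad x=p(z)\in[0,1],\tag{3}$$

where $z$ is a memory of any finite dimension and $q=(q_1,q_2)$ holds the expected payoffs of the two actions. The maps $f$ and $p$ are locally Lipschitz. The two players may use different rules.

*Definition 1:* Let $I\subseteq(0,1)$ be an open interval containing $\frac12$. A pair of rules is *regular on $I$* if each rule satisfies (A1) and (A2), and the pair satisfies (A3).

- **(A1) The rule can rest at mixed equilibria.** There is a smooth map $z^*(x,\nu)$, defined near $I\times\{\frac12\}$, with $f(z^*,(\nu,\nu))=0$ and $p(z^*)=x$. The maps $f$ and $p$ are smooth near these points.
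- **(A2) Its memory fades.** For $x\in I$ and $\nu=\frac12$, the Jacobian $J(x)=\partial f/\partial z$ has a simple zero eigenvalue, and its other eigenvalues are stable. Let $\ell(x)$ be the left null vector with $\ell\,\partial z^*/\partial x=1$. The *gain* $\ell\,\partial f/\partial q_1$ is positive.
- **(A3) The pair solves matching pennies.** For arbitrarily small $k>0$, when the two rules play (2), the Jacobian $J_k$ at their rest states $z^*(\frac12,\frac12)$ has only stable eigenvalues.

Near $x=\frac12$, most of (A2) follows from the other two conditions. The characteristic polynomial of $J_k$ has the form $a(\lambda)+k^2b(\lambda)$, where $a$ is the product of the characteristic polynomials of the two matrices $J(\frac12)$. By (A1), zero is a root of $a$ of some order $j\ge2$, and (A3) gives $b(0)\ne0$. As $k$ increases from zero, $j$ roots leave the origin along equally spaced rays. Stability forces $j=2$ and forces the two gains to be nonzero and of the same sign. Letting $k\to0$ also excludes strictly unstable roots of $a$. Locally, then, (A2) excludes only undamped oscillatory modes under tied payoffs and rules that prefer the worse action.

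*1) The $L_{R-I}$ Lagging Anchor Algorithm:* With reinforcement $\hat r\in[0,1]$ and step size $\eta$, the two-action algorithm of [1] is

$$x^+=x+\eta\hat r\,(\mathbf 1_{\text{first action}}-x)+\eta(\bar x-x),\qquad \bar x^+=\bar x+\eta(x-\bar x).\tag{4}$$

Its mean dynamics are

$$\dot x=x(1-x)(q_1-q_2)+\bar x-x,\qquad \dot{\bar x}=x-\bar x.\tag{5}$$

Here $z^*=(x,x)$, the eigenvalues of $J$ are $0$ and $-2$, and the gain is $x(1-x)/2$. The characteristic polynomial of $J_k$ is $\lambda^2(\lambda+2)^2+(k/4)^2(\lambda+1)^2$. This is the polynomial (19) of [1], whose Routh table shows stability for all $k>0$. Hence (5) is regular on $(0,1)$.

*2) Optimistic Gradient Ascent:* Away from the boundary, the discrete-time rule used in [4], [8] is

$$x^+=\hat x+\eta(q_1-q_2),\qquad \hat x^+=\hat x+\tfrac\eta2(q_1-q_2).\tag{6}$$

The eigenvalues of $J$ are $0$ and $-1$, and the gain is $\eta/2$. For $0<\eta k<1$, the eigenvalues of $J_k$ satisfy $|1+\lambda|^2=(1\pm\sqrt{1-\eta^2k^2})/2<1$. Hence (6) is regular on $(0,1)$ for every $\eta>0$. The same calculation in logit coordinates covers optimistic multiplicative weights.

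### B. Value Estimates

Each player runs its rule at every state where it has two actions. Player $i$ has an estimate $\hat V^i$, with entries in $[0,1]$, of the current value $V(t)=V^{\pi(t)}$. The inputs of the two learners at $s$ are

$$\big(Q_s[\hat V^1](1,y_s),\ Q_s[\hat V^1](0,y_s)\big),\qquad \big(1-Q_s[\hat V^2](x_s,1),\ 1-Q_s[\hat V^2](x_s,0)\big).\tag{7}$$

*Definition 2:* A *run with lag $L$ and tolerance $\kappa$* is a trajectory in which every learner starts within $\kappa$ of $z^*(\frac12,\frac12)$, satisfies $|Dz-f(z,q)|\le\kappa$, and uses estimates with

$$|\hat V^i(t)-V(t)|\le L\sup_{t'<t}|DV(t')|+\kappa.\tag{8}$$

An empty supremum is zero. In continuous time, the memories are locally Lipschitz in $t$, and conditions on derivatives hold almost everywhere.

The estimates need not be smooth or time-invariant, and they may be chosen adversarially within (8). Exact expected returns have $L=0$. Bounded delays and moving averages of past values also satisfy (8). So does the temporal-difference critic

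$$D\hat V_s=\beta_s(t)\big(Q_s[\hat V](x_s,y_s)-\hat V_s\big),\tag{9}$$

started at $V(0)$, if $\beta_s(t)\ge\beta>0$ (and $\beta_s(t)\le1$ in discrete time). Indeed, its error $e=\hat V-V$ obeys $De_s=-\beta_s(e_s-\gamma(Te)_s)-DV_s$. This gives (8) with $L=1/(\beta(1-\gamma))$.

Table I compares earlier results in these terms.

**TABLE I. State-by-state learning in zero-sum Markov games**

| Algorithm | Regular rule | Value estimate | Convergence |
|---|---|---|---|
| Optimistic gradient [4] | yes | vanishing rate | global |
| Regularized optimism [5] | no | constant rate | to a regularized equilibrium |
| Bandit algorithm [6] | no | vanishing rate | global in irreducible games |
| Optimistic gradient [8] | yes | exact | local |
| Any regular rule (this paper) | yes | any bounded lag | fails on an open set of games |

## III. The Impossibility Theorem

We use three kinds of states. A *clock* is a matching pennies game with a very small stake, so its learners oscillate with little damping. A *register* is a one-player state whose value is its strategy times the clock signal. A *gate* has a much larger stake, so its learners stay at equilibrium, and its value is a product of two other values. The gates feed back enough to keep the clock running. They also drive the registers along a vector field of our choice.

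*Theorem 1:* Let a pair of rules be regular on $I$. Fix $\gamma\in(0,1)$, $L\ge0$, $x^\dagger\in I$ and $\rho>0$. There exist $\kappa>0$, a twelve-state zero-sum Markov game with discount factor $\gamma$, and a state $s$ with the following properties.

- The game has a unique Nash equilibrium, and in it $x_s=1$.
- Every run with lag $L$ and tolerance $\kappa$ satisfies $|x_s(t)-x^\dagger|\le\rho$ for all large $t$.
- Both statements remain true under all sufficiently small changes of the rewards and transitions.

For (5) and (6), $x^\dagger$ can be arbitrarily close to zero. The player then learns to choose the wrong action almost always, and averaging the strategies over time does not help. Since $\gamma$ and the size of the game are fixed in advance, the rule may be tuned to both.

*Theorem 2:* Let a pair of rules be regular on $I$, and fix $\gamma$, $L$ and $\rho$ as above. Let $\mathcal B\subset I^d$ be a closed box with $(\frac12,\dots,\frac12)$ in its interior. Let $F$ be any Lipschitz vector field on $\mathcal B$ that points strictly inward on every face. There exist $\kappa,\omega>0$ and a zero-sum Markov game with discount factor $\gamma$ and $d$ distinguished states such that the following hold. Here $\mathbf x$ denotes player 1's strategies at those states.

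- The game has a unique Nash equilibrium, and in it $\mathbf x=(1,\dots,1)$.
- For every run with lag $L$ and tolerance $\kappa$, there is a Lipschitz curve $X:[0,\infty)\to\mathcal B$ with $|\dot X-F(X)|\le\rho$ almost everywhere and $|\mathbf x(t)-X(\omega t)|\le\rho$ for all $t\ge0$.
- Both statements remain true under all sufficiently small changes of the rewards and transitions.

The games we construct are irreducible under every policy, and the uniform policy has value $\frac12$ at every state. Thus (9) may be started at $\frac12$.

Both theorems follow from one proposition. From now on, $m(\xi)$ and $n(\xi)$ denote the gains of players 1 and 2 at the strategy $\frac12+\xi$.

*Proposition 1:* Fix a regular pair, $\gamma$, $L$ and $\rho$. Let $P_2,\dots,P_R$ be polynomials of degree at most two in $\xi_2,\dots,\xi_R$. Let $K\subset(I-\frac12)^{R-1}$ be a closed box with $0$ in its interior. Put $N=1+R+G$, where $G$ counts the distinct monomials among $1$, $\xi_1$ and those occurring in the $P_l$.

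There exist $\kappa,\omega>0$ and a game with $2N$ states, including states $2,\dots,R$, whose unique Nash equilibrium has $x_2=\dots=x_R=1$. For every run with lag $L$ and tolerance $\kappa$, there is a Lipschitz curve $X=(X_2,\dots,X_R)$ with $|X(0)|\le\rho$ such that, until $X$ first reaches the boundary of $K$,

$$|\dot X_l-m(X_l)P_l(X)|\le\rho,\qquad \left|x_l(t)-\tfrac12-X_l(\omega t)\right|\le\rho.\tag{10}$$

These conclusions also hold in all sufficiently close games.

*Proof:*

**Step 1: Connecting the states**

Put $\lambda_0=\gamma(1-\gamma)/(4N)$. For $s,j$ in a set of $N$ *decision states*, let $g_s(x,y)$ and $\Lambda_{sj}(x,y)$ be affine in each variable, with

$$|g_s|\le(1-\gamma)/2,\qquad \sum_j|\Lambda_{sj}|\le\lambda_0\quad\text{on }[0,1]^2.\tag{11}$$

Let $\bar\gamma=\gamma(1+\gamma)/2$ and $\Pi=\mathrm{Id}-\bar\gamma\mathbf 1\mathbf 1^{T}/N$. Define

$$d_{sj}=\frac{N}{\gamma(1-\gamma)}(\Lambda\Pi)_{sj},$$

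so that $|d_{sj}|\le\frac14$.

For each decision state $j$, add a *pause state* $j'$ that offers no choice, pays $\frac12$ and leads to $j$. A decision state $s$ pays $\frac12+g_s/(1-\gamma)$. It leads to $j$ with probability $(\frac12+d_{sj})/N$ and to $j'$ with probability $(\frac12-d_{sj})/N$. The next decision state is therefore always uniform. The actions affect only whether a pause comes first.

Let $V$ be $V^\pi$ or $V^*$. Let $E$ be the restriction of $V-\frac12\mathbf 1$ to the decision states, and let $\bar E$ be its mean. Define

$$\phi=\Pi E,\qquad \nu=\tfrac12+\bar\gamma\bar E.$$

Since $V_{j'}-\frac12=\gamma E_j$, substitution in (1) gives

$$Q_s[V]=\nu+g_s+\sum_j\Lambda_{sj}\phi_j,\qquad V_s=\nu+\phi_s,\qquad |\nu-\tfrac12|\le\frac{|\phi|}{1-\gamma}.\tag{12}$$

We may thus prescribe the local games as affine functions of $\phi$, subject only to (11). For $V=V^\pi$, the number $\phi_s$ is $Q_s[V]-\nu$ evaluated at $(x_s,y_s)$.

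**Step 2: The free oscillation of the clock**

Choose $\alpha\in(0,\lambda_0)$ with $4\alpha+m'(0)/m(0)\ne0$. For a small $\theta>0$, consider

$$u'=\frac{m(u)\,v}{1-\alpha u},\qquad v'=-n(v-\theta)\,u.\tag{13}$$

This system conserves $H=H_1(u)+H_2(v)$, where

$$H_1(u)=\int_0^u\frac{s(1-\alpha s)}{m(s)}\,ds,\qquad H_2(v)=\int_0^v\frac{s\,ds}{n(s-\theta)}.$$

Put $h_0=H(0,\theta)$. For small $\theta$, the levels of $H$ near $h_0$ are small closed orbits. Define the clock signal

$$c(u,v)=\frac{uv}{1-\alpha u}.$$

Let $M(h)$ and $\Sigma(h)$ be the time averages of $uc^2$ and $c^2$ on the orbit $H=h$. We claim that, for small $\theta$,

$$M(h_0)\ne0,\qquad \Sigma(h_0)>0,\qquad \Sigma'(h_0)>0.\tag{14}$$

Set $U=u/(1-\alpha u)$, so that $c=Uv$. Let $U_+(v)>0>U_-(v)$ be the two branches of the orbit, for $v_-<v<v_+$. By the second equation of (13), the integral of $uc^2$ over one period is

$$\int_{v_-}^{v_+}\big(U_+^2-U_-^2\big)\frac{v^2\,dv}{n(v-\theta)}.$$

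In terms of $U$,

$$m(0)H_1=\tfrac12U^2-\tfrac13\left(4\alpha+\frac{m'(0)}{m(0)}\right)U^3+O(U^4).$$

The two branches have the same value of $H_1$, and the cubic coefficient is nonzero. Hence $U_+^2-U_-^2$ has a fixed strict sign on small orbits. This proves $M(h_0)\neq0$.

Next rescale $(u,v)$ by $\theta$. The system (13) and the function $H/\theta^2$ extend smoothly to $\theta=0$, where they become a harmonic oscillator and its energy. Therefore $\theta^{-4}\Sigma(\theta^2\tilde h)$ is smooth in $(\theta,\tilde h)$ near $(0,1/(2n(0)))$. At $\theta=0$ it is a positive multiple of $\tilde h^2$. Since $h_0/\theta^2\to1/(2n(0))$, the rest of (14) follows.

Fix such a $\theta<\frac12$ and a closed annulus $\mathcal A=\{|H-h_0|\le h_1\}$ of closed orbits. Fix a compact interval $I'\subset I$ whose interior contains $\frac12+u$ and $\frac12+v-\theta$ for all $(u,v)\in\mathcal A$, and $\frac12+\xi_l$ for all $\xi\in K$.

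**Step 3: The game and its equilibrium**

Put $P_1=-\xi_1$, and define

$$B_0=\frac{\xi_1}{M(h_0)},\qquad B_l=\frac{P_l-1}{\Sigma(h_0)}\quad(1\le l\le R).$$

With the convention $\xi_0=1$, write $B_l=\sum_{i\le j}B_l^{ij}\xi_i\xi_j$. The decision states are the clock $0$, the registers $1,\dots,R$, and a gate $ij$ for each of the $G$ monomials $\xi_i\xi_j$. Only player 1 has a choice at a register.

We choose three parameters in order: a small $\delta>0$, then a stake $k\le\delta^6$ satisfying (A3), and finally a small $\varepsilon>0$. Put $\mu=\varepsilon\delta^5/k$. Then $\varepsilon\le\mu\delta$, and we take $\varepsilon$ small enough that $\mu\le\delta$.

*Constants in $O(\cdot)$ are independent of $\delta$, $k$ and $\varepsilon$. Constants in $O_k(\cdot)$ may depend on $\delta$ and $k$.* Because $\varepsilon$ is chosen last, a term $O_k(\varepsilon^a)$ is at most $\varepsilon^b$ in size whenever $a>b$.

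Write $u=x_0-\frac12$, $v=y_0-\frac12+\theta$ and $\xi_l=x_l-\frac12$ for $l\ge1$. At a gate, let $\tilde x,\tilde y$ be the strategies minus $\frac12$. We prescribe

$$\begin{aligned}
Q_0-\nu&=u\,(\varepsilon v+\alpha\phi_0+\Gamma_0),\\
Q_l-\nu&=\xi_l\,(\varepsilon\mu+\delta\phi_0+\Gamma_l),\qquad 1\le l\le R,\\
Q_{ij}-\nu&=k\tilde x\tilde y+\psi_i\tilde x+\psi_j\tilde y,
\end{aligned}\tag{15}$$

where

$$\psi_0=\delta^2\phi_0,\qquad \psi_l=\delta\phi_l\ \ (l\ge1),\qquad \Gamma_l=-\delta\sum_{i\le j}B_l^{ij}\phi_{ij}\ \ (l\ge0).$$

For small $\delta$ the bounds (11) hold, so Step 1 realizes this game. At the uniform policy $\phi=0$ and $V=\frac12\mathbf 1$. The role of a gate is seen from

$$Q_{ij}-\nu=k\left(\tilde x+\frac{\psi_j}k\right)\left(\tilde y+\frac{\psi_i}k\right)-\frac{\psi_i\psi_j}k.\tag{16}$$

Now take $V=V^*$. The value of $g_s$ is $\varepsilon\mu/2$ at a register and zero elsewhere. The value of a matrix game is 1-Lipschitz in its entries, and $\lambda_0\le\frac12$. Thus $|\phi|\le\varepsilon\mu/2+|\phi|/2$, which gives $|\phi|\le\varepsilon\mu$.

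The clock's local game is then $\nu+\varepsilon u(v+O(\mu))$. It has a unique saddle point, which is fully mixed, and $\phi_0=0$. By (16), each gate has a unique saddle point, also fully mixed, and $\phi_{ij}=O_k(\varepsilon^4)$. At every register the first action therefore has advantage $\varepsilon\mu+O_k(\varepsilon^4)>0$. Shapley's theorem gives a unique Nash equilibrium, with $x_l=1$ at all registers.

**Step 4: Eliminating the memory and the lag**

Fix a run with lag $L$ and tolerance $\varepsilon^2$. For a learner at the clock or a register, write

$$z=z^*(\chi,\tfrac12)+Y(\chi)w,$$

where the columns of $Y(\chi)$ form a smooth basis of $\ker\ell(\chi)$. These are coordinates in a tube around the rest states over a neighborhood of $I'$. We call $\chi$ the *nominal strategy*. The actual strategy is $\chi+O(|w|)$.

Differentiating (A1) in $\nu$ and multiplying by $\ell$ gives $\ell(\partial f/\partial q_1+\partial f/\partial q_2)=0$. If both payoffs are $\frac12+O(\varepsilon)$, Taylor expansion therefore yields

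$$\begin{aligned}
D\chi&=m(\chi-\tfrac12)(q_1-q_2)+O(|w|^2+\varepsilon^2),\\
Dw&=\tilde J(\chi)w+O(|w|^2+\varepsilon),
\end{aligned}\tag{17}$$

with $n$ in place of $m$ for player 2. The matrix $\tilde J$ represents $J$ on $\ker\ell$, so it is stable by (A2).

At a gate, when $\phi$ is small, (16) has a fully mixed saddle point. Condition (A1) supplies a pair of rest states $Z^*$ for this saddle point and its payoffs. This pair is a smooth function of the current value $V$. Let $Z$ be the actual pair of memories at the gate, and put $\Delta=Z-Z^*$.

We argue by induction in discrete time and by continuity in continuous time. Suppose that up to time $t$ the nominal strategies lie in $I'$, and that

$$|w|\le\varepsilon^{3/4},\qquad |\phi|\le\varepsilon^{3/4},\qquad |\Delta|\le\varepsilon^{3/2}\tag{18}$$

for all the learners concerned. In discrete time, suppose also that $|DV|\le\varepsilon$ before time $t$. These conditions hold strictly at the start. We now improve each bound.

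First, (16) gives

$$\phi_{ij}=-\psi_i\psi_j/k+O(\varepsilon^3).\tag{19}$$

Hence $\phi_{ij}=O_k(\varepsilon^{3/2})$. At the other decision states $|\phi_s|\le\varepsilon+|\phi|/2$. It follows that $|\phi|\le2\varepsilon$.

Second, by (15), (16) and (18), the gradient of every local game $Q_s[V]$ at the current strategies is $O(\varepsilon)$. For any two policy pairs,

$$V^{\pi'}-V^\pi=(\mathrm{Id}-\gamma T^{\pi'})^{-1}\big(Q_s[V^\pi](\pi_s')-Q_s[V^\pi](\pi_s)\big)_s.$$

Consequently

$$DV=O(\varepsilon|D\pi|+|D\pi|^2),\tag{20}$$

and the quadratic term is absent in continuous time. In continuous time $D\pi$ is bounded, since the memories lie in a compact set and the payoffs lie in $[0,1]$. In both settings we therefore have $DV=O(\varepsilon)$ before time $t$. By (8), $\hat V^i-V=O(\varepsilon)$.

Third, (17) now applies. It gives $D\chi=O(\varepsilon)$ and $Dw=\tilde J(\chi)w+O(\varepsilon)$. Let $S(\chi)$ be the positive definite solution of the Lyapunov equation for $\tilde J(\chi)$, which depends smoothly on $\chi$. Then

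$$D(w^TSw)\le-\tfrac12w^Tw+O(\varepsilon^2),$$

and so $w=O(\varepsilon)$. Thus $Dz=O(\varepsilon)$ at the clock and the registers. At a gate,

$$DZ=O\big(|\Delta|+\max_i|\hat V^i-V|+\varepsilon^2\big)=O(\varepsilon).$$

Hence $D\pi=O(\varepsilon)$. Applying (20) and (8) again gives

$$DV=O(\varepsilon^2),\qquad \hat V^i-V=O(\varepsilon^2).\tag{21}$$

Finally, the local game at a gate is within $O(\varepsilon)$ of (2), and $DZ^*=O_k(\varepsilon^2)$. Linearizing at $Z^*$, we obtain

$$D\Delta=J_k\Delta+O_k(|\Delta|^2+\varepsilon|\Delta|+\varepsilon^2)=J_k\Delta+O_k(\varepsilon^2).$$

By (A3), $\Delta=O_k(\varepsilon^2)$.

All the assumed bounds have been strictly improved. In discrete time the estimates for $w$ and $\Delta$ include time $t+1$, and (21) carries the estimate for $\phi$ to $t+1$. The bounds therefore persist as long as the nominal strategies lie in $I'$.

From here on, $u,v,\xi_l$ are computed from the nominal strategies. This changes them by $O(\varepsilon)$. By (19), $\Gamma_l=O_k(\varepsilon^2)$. The first two lines of (15) then give

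$$\phi_0=\varepsilon c+O_k(\varepsilon^2),\qquad \phi_l=\varepsilon\delta\xi_lc+O_k(\varepsilon^2).$$

Thus $\psi_i=\varepsilon\delta^2\xi_ic+O_k(\varepsilon^2)$ for all $i\ge0$. Substituting in (19), we find

$$\Gamma_l=\varepsilon\mu\,c^2B_l(\xi)+O_k(\varepsilon^3).\tag{22}$$

Put

$$A=\frac{v+\mu c^2B_0(\xi)}{1-\alpha u}.$$

Solving the first line of (15) again, now with (22), gives $\phi_0=\varepsilon uA+O(\varepsilon^2)$. The payoff differences can be read from (15), with an estimation error $O(\varepsilon^2)$ by (21). Equation (17) becomes

$$\begin{aligned}
Du&=\varepsilon\,m(u)A+O(\varepsilon^2),\\
Dv&=-\varepsilon\,n(v-\theta)u+O(\varepsilon^2),\\
D\xi_l&=\varepsilon\,m(\xi_l)\big[\delta uA+\mu\big(1+c^2B_l(\xi)\big)\big]+O(\varepsilon^2).
\end{aligned}\tag{23}$$

Apart from the gains, every effect of the memory and the lag is now in the error terms. *Their constants do not depend on $k$*, whereas the feedback (22) has size $\varepsilon^2\delta^5/k$. This is why the feedback overcomes the damping of any regular rule.

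**Step 5: Averaging**

In discrete time, interpolate the nominal strategies linearly. The main terms of (23) change by $O(\varepsilon^2)$ in one step, so (23) then holds with $D=d/dt$. Let a prime denote differentiation in $\tau=\varepsilon t$. In this time the errors are $O(\varepsilon)=O(\mu\delta)$.

We work up to the first time at which $(u,v)$ leaves $\mathcal A$ or a nominal strategy leaves $I'$. Define $\zeta_l=\xi_l+O(\delta)$ by

$$\int_0^{\zeta_l}\frac{ds}{m(s)}=\int_0^{\xi_l}\frac{ds}{m(s)}-\delta\int_0^u\frac{s\,ds}{m(s)}.$$

On differentiation the terms $\delta uA$ cancel, and (23) gives

$$\begin{aligned}
H'&=\mu\,uc^2B_0(\zeta)+O(\mu\delta),\\
\zeta_l'&=\mu\,m(\zeta_l)\big(1+c^2B_l(\zeta)\big)+O(\mu\delta).
\end{aligned}$$

The functions $uc^2-M(H)$ and $c^2-\Sigma(H)$ have mean zero on every orbit of (13) in $\mathcal A$. Integrate them along the orbits from the segment $\{u=0,\ v>0\}$. This gives smooth functions $\Phi_1,\Phi_2$ on $\mathcal A$ whose derivatives along (13) are these two functions. Set

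$$h=H-\mu\Phi_1B_0(\zeta),\qquad X_l=\zeta_l-\mu\Phi_2\,m(\zeta_l)B_l(\zeta).$$

The pair $(u,v)$ obeys (13) up to $O(\mu)$, and $\zeta'=O(\mu)$. Since $\mu\le\delta$, in the time $\sigma=\mu\tau$ we obtain

$$\begin{aligned}
\frac{dh}{d\sigma}&=\frac{M(h)}{M(h_0)}X_1+O(\delta),\\
\frac{dX_l}{d\sigma}&=m(X_l)\left[1+\frac{\Sigma(h)}{\Sigma(h_0)}\big(P_l(X)-1\big)\right]+O(\delta).
\end{aligned}\tag{24}$$

Recall that $P_1=-X_1$. Without the errors, the equations for $(h,X_1)$ form a closed system. It has the rest point $(h_0,0)$, with linearization matrix

$$\begin{bmatrix}0&1\\-m(0)\Sigma'(h_0)/\Sigma(h_0)&-m(0)\end{bmatrix}.$$

By (14), the trace is negative and the determinant is positive. The initial point is within $O(\delta)$ of this exponentially stable rest point. A quadratic Lyapunov function shows that $|h-h_0|+|X_1|=O(\delta)$ throughout.

Hence the clock remains strictly inside $\mathcal A$, and register 1 remains near $\frac12$. For $l\ge2$, (24) reduces to

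$$\frac{dX_l}{d\sigma}=m(X_l)P_l(X)+O(\delta),\qquad X_l(0)=O(\delta).$$

Both the actual and the nominal strategy at register $l$ equal $\frac12+X_l+O(\delta)$. No nominal strategy can therefore leave $I'$ while $(X_2,\dots,X_R)$ lies in $K$. For small $\delta$, this proves (10) with $\omega=\varepsilon\mu$.

**Step 6: Nearby games**

The vector $V^*$ depends continuously on the game. The unique fully mixed saddle points and the strict best actions of Step 3 persist under small changes. The statement about the equilibrium is therefore stable.

A small change in the game changes the inputs (7) uniformly little, and changes the map $\pi\mapsto V^\pi$ little in $C^1$. Moreover, $D\pi$ is bounded while the memories lie in a compact neighborhood of the region used in Step 4. In that neighborhood, a run with tolerance $\varepsilon^2/2$ in a sufficiently close game is a run with tolerance $\varepsilon^2$ in the original game, with the same lag. Steps 4 and 5 apply to it and keep it in that neighborhood. We take $\kappa=\varepsilon^2/2$. ■

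*Proof of Theorem 1:* Put $\xi^\dagger=x^\dagger-\frac12$. Apply Proposition 1 with $R=2$, $P_2=\xi^\dagger-\xi_2$ and a small accuracy $\rho'$. Choose $K$ with $0$ and $\xi^\dagger$ in its interior. There are three gates, for $1$, $\xi_1$ and $\xi_2$. Thus $N=6$, and the game has twelve states.

Let $m_0=\min_Km$. By (10), $|X_2-\xi^\dagger|$ decreases at rate at least $\rho'$ whenever it exceeds $2\rho'/m_0$. For small $\rho'$ the curve never reaches the boundary of $K$. For all large $t$ we obtain $|x_2(t)-x^\dagger|\le\rho'+2\rho'/m_0\le\rho$. ■

*Proof of Theorem 2:* Translate the uniform strategy to the origin, and relabel the distinguished registers as $1,\dots,d$. We may assume that $\rho$ is smaller than the inward component of $F$ on every face. Choose polynomials $\tilde P_i$ with $|m(\xi_i)\tilde P_i(\xi)-F_i(\xi)|\le\rho/2$ on $\mathcal B$. Choose $\iota\in(0,1)$ with $[-\iota,\iota]\subset I-\frac12$.

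For every multi-index $a$ of degree $|a|$ between 2 and the largest degree of the $\tilde P_i$, add a register $\xi_a$ with range $[-\iota,\iota]$. Its purpose is to hold $\iota^{|a|-1}\xi^a$, whose size is at most $\iota/4$. For the unit multi-index $e_i$, put $\xi_{e_i}=\xi_i$.

Let $P_i$ be the affine function obtained from $\tilde P_i$ by replacing each nonconstant monomial $\xi^a$ by $\iota^{1-|a|}\xi_a$. For each added register choose $i$ with $a_i\ge1$, and put

$$P_a=\Omega\,(\iota\,\xi_i\,\xi_{a-e_i}-\xi_a),$$

where $\Omega$ is large. Apply Proposition 1 with accuracy $\rho'\le1$, taking $K$ to be the product of $\mathcal B$ and the added ranges.

The errors $E_a=X_a-\iota^{|a|-1}X^a$ vanish when $|a|=1$. The others satisfy

$$\dot E_a=\Omega\,m(X_a)\,(\iota X_iE_{a-e_i}-E_a)+O(1),$$

with a constant independent of $\Omega$ and $\rho'$. Since $|\iota X_i|\le\frac12$, the largest error decreases whenever it exceeds a constant multiple of $1/\Omega$. Hence all errors are $O(\rho'+1/\Omega)$.

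Take $\Omega$ large and $\rho'$ small. The added registers then remain strictly inside their ranges, and $|\dot X_i-F_i(X)|\le\rho$ for $i\le d$. The inward condition prevents $(X_1,\dots,X_d)$ from reaching a face of $\mathcal B$. Thus (10) holds for all time. ■

We next return to the stochastic algorithm (4), played along a single trajectory. On a transition from $s$ to $s'$, player 1 uses the reinforcement $\hat r=(1-\gamma)r+\gamma\hat V_{s'}$ at state $s$, and player 2 uses $1-\hat r$. The estimate $\hat V_s$ moves toward $\hat r$ with step size $\beta\eta$. Each player can do this from the states and its own actions and rewards. All variables start at $\frac12$. The step size is a deterministic number $\eta_j$ during the $j$th decision, $j\ge0$, and any pause that follows it.

*Corollary 1:* For all $\gamma\in(0,1)$ and $\beta,\rho>0$, there exist a twelve-state game, a state $s$ and a constant $C$ with the following property. The unique Nash equilibrium has $x_s=1$, but if $\sum_j\eta_j=\infty$, the $L_{R-I}$ lagging anchor algorithm satisfies

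$$\Pr\Big(\limsup_{j\to\infty}x_s(j)\le\rho\Big)\ge1-C\sum_j\eta_j^2.$$

*Proof:* Assume $\rho<1$. Take the game constructed in Theorem 1 for (5), with $x^\dagger=\rho/3$, accuracy $\rho/3$ and $L=4/(\beta(1-\gamma))$. By enlarging $C$, we may assume that $\sum\eta_j^2$ is as small as needed. All variables then stay in $[0,1]$.

Let $\Xi_j$ collect the variables before decision $j$, and let $s_j$ be the state of that decision. Given the history including $s_j$, the expected increment is $\eta_jb(\Xi_j,s_j)+O(\eta_j^2)$, where $b$ is polynomial in $\Xi_j$. Let $\bar b$ be the average of $b$ over the decision states. For $j\ge1$,

$$b(\Xi_j,s_j)-\bar b(\Xi_j)=\big[b(\Xi_{j-1},s_j)-\bar b(\Xi_{j-1})\big]+O(\eta_{j-1}).$$

By Step 1, $s_j$ is uniform given the history before decision $j-1$. The bracket is therefore a martingale difference. It follows that

$$\Xi_j=\Xi_0+\sum_{i<j}\eta_i\bar b(\Xi_i)+W_j,$$

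where $W_j$ is the sum of two martingales with increments $O(\eta_i)$ and a remainder $O(\eta_0+\sum\eta_i^2)$. For any fixed $\kappa'>0$, Doob's inequality gives $\sup_j|W_j|\le\kappa'$ with probability at least $1-C\sum\eta_j^2$. We may also assume that all $\eta_j\le\kappa'$.

On this event, interpolate $\Xi_j-W_j$ linearly, with time increments $\eta_j/N$. The resulting curve obeys (5) and (9) up to $O(\kappa')$. Its critic rates are at least $\beta/4$, since each pause state follows a decision with probability at least $1/(4N)$. For small $\kappa'$, it is a run with lag $L$ and tolerance $\kappa$ as long as its coordinates lie in $[0,1]$. Steps 4 and 5 keep them strictly inside that interval. Theorem 1 and $\kappa'\le\rho/3$ give the claim. ■

A decreasing critic rate escapes Theorem 1, but at a price.

*Corollary 2:* Let a regular pair start at $z^*(\frac12,\frac12)$ and use the critic (9), started at $\frac12$, with any positive nonincreasing rate $\beta(t)$ (at most 1 in discrete time). For every $\gamma\in(0,1)$, there is a zero-sum Markov game with a unique Nash equilibrium to which the strategies do not converge exponentially.

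*Proof:* If $\inf\beta>0$, apply Theorem 1. Otherwise fix a small $k$ satisfying (A3), and take one decision state with reward $\frac12+k\tilde x\tilde y/(1-\gamma)$. Player 1's first and second actions lead to absorbing states with rewards $\frac12+b$ and $\frac12$, where $b>0$ is small.

The critic underestimates the first absorbing state by $e(t)>0$, where $e(0)=b$ and $De=-(1-\gamma)\beta(t)e$. Since $\beta(t)\to0$, this error decays more slowly than every exponential. The learners face the matrix game $\frac12+k\tilde x\tilde y+\gamma x(b-e)$. As in Step 4, their deviation from its rest states satisfies

$$D\Delta=J_k\Delta+O_k(|\Delta|^2+b|\Delta|+\beta e),\qquad \Delta(0)=0.$$

For small $b$, stability of $J_k$ bounds $|\Delta|$ by a convolution of $\beta e$ with a decaying exponential. Hence $\Delta=o(e)$. Player 2's distance from its equilibrium strategy is then $\gamma e/k+o(e)$. ■

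## IV. Conclusion

The stability that a lagging anchor provides in matrix games does not give convergence in Markov games with current values or a constant-rate critic. No other regular rule repairs this, whatever the dimension of its memory. Stability in matching pennies turns a state into a multiplier, and a few multipliers suffice to hold the players away from equilibrium forever. In particular, the vanishing critic rate of [4] cannot be replaced by a constant that depends only on the step size, the discount factor and the size of the game.

The result has definite limits. The game depends on the rule and on the lag bound. Its stakes are small, so the loss in payoff is small even when the error in strategy is nearly maximal. The theorem does not cover nonsmooth rules such as best response or WoLF [19], rules that change with time, or learners that couple states other than through value estimates. A decentralized algorithm for all zero-sum Markov games must use some feature outside Definitions 1 and 2. Whether a smooth learner can succeed by sharing its memory across states remains open.
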